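# How much amortization does regret need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In predicting a sequence of $T$ bits, Panigrahy and Popat showed that regret $O(\sqrt x)$ on intervals of length $x$ is achievable when summed over any partition, but not on each interval separately. We locate the boundary between these two statements. Let $\alpha_p(T)$ be the best factor by which an algorithm can bound the $\ell_p$ norm of its interval regrets by the $\ell_p$ norm of the square roots of the lengths, on all partitions at once and with no credit for negative regret. We show that $\alpha_p(T)$ is bounded in $T$ exactly when $p<2$, that $\alpha_2(T)\sim\sqrt{8\ln\ln T}$, and that $\alpha_p(T)\sim2\sqrt{\frac{p-2}{p-1}\ln T}$ for $p>2$. These are cases of one formula that holds uniformly in $p$ and $T$. A single deterministic algorithm, taking $O(\log T)$ amortized time per step, comes within any prescribed factor $1+\epsilon$ of the leading term for all $p$ simultaneously.

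## 1 Introduction

In the bit prediction game, an algorithm chooses $\tilde b_t\in[-1,1]$ at each time $t=1,\dots,T$. It then sees a bit $b_t\in\{-1,1\}$ and receives payoff $b_t\tilde b_t$. The *height* of an interval $I$ is $h(I)=\sum_{t\in I}b_t$. The better of the two constant predictions earns $|h(I)|$ on $I$. If $I$ is known in advance, the optimal regret against this benchmark is $\Theta(\sqrt{|I|})$ [3]. Panigrahy and Popat proved that the same rate is available, in total, on every partition.

**Theorem 1 ([13]).** *There are a constant $\alpha<10$ and an algorithm such that, for every sequence and every partition $\pi$ of $[1,T]$ into intervals,*
$$\sum_{I\in\pi}\Big(|h(I)|-\sum_{t\in I}b_t\tilde b_t\Big)\le\alpha\sum_{I\in\pi}\sqrt{|I|}.$$

They also observed that no algorithm has regret $O(\sqrt{|I|})$ on every individual interval, so some amortization is necessary. Theorem 1 uses two kinds. An interval of negative regret may pay for another interval, and a few very large regrets may be averaged against many ordinary ones. We ask how much of this freedom is needed. We remove the first kind by defining
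$$R(I)=\Big(|h(I)|-\sum_{t\in I}b_t\tilde b_t\Big)_+,$$
and we restrict the second by an exponent.

**Definition 2 (Amortization constant $\alpha_p$).** For $1\le p\le\infty$, let $\alpha_p(T)$ be the infimum of those $\alpha$ for which some algorithm guarantees
$$\Big(\sum_{I\in\pi}R(I)^p\Big)^{1/p}\le\alpha\Big(\sum_{I\in\pi}|I|^{p/2}\Big)^{1/p}\tag{1.1}$$
for every sequence and every partition $\pi$ of $[1,T]$ into intervals. For $p=\infty$ the two norms are maxima.

At $p=1$ this is Theorem 1 without cancellation. At $p=\infty$ it says that $R(I)\le\alpha\sqrt{|I|}$ for every $I$, since $I$ can be completed to a partition by singletons. We consider deterministic algorithms, because a randomized one has the same expected payoffs as the algorithm that predicts its mean.

Put
$$\theta=\begin{cases}0&p\le2,\\[2pt] \dfrac{p-2}{2(p-1)}&p>2,\end{cases}\qquad H=\min\Big\{\ln T,\frac1{|p-2|}\Big\},\qquad L=(1+H)\,T^{\theta}.$$
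At $p=2$ this means $H=\ln T$, and at $p=\infty$ it means $\theta=1/2$ and $H=0$.

**Theorem 3 (Main Theorem).** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $T\ge1$ and $1\le p\le\infty$,*
$$(1-\epsilon)\sqrt{8\ln L}-C_\epsilon\;\le\;\alpha_p(T)\;\le\;(1+\epsilon)\sqrt{8\ln L}+C_\epsilon.$$
*One algorithm, depending only on $\epsilon$ and $T$, achieves the upper bound for all $p$, even when the $b_t$ are real numbers in $[-1,1]$.*

**Corollary 4.** *There are three regimes.*

1. *For $p<2$, $\sup_T\alpha_p(T)$ is finite. It is asymptotic to $\sqrt{8\ln\frac1{2-p}}$ as $p\uparrow2$.*
2. *For $p=2$, $\alpha_2(T)\sim\sqrt{8\ln\ln T}$ as $T\to\infty$.*
3. *For fixed $p>2$, $\alpha_p(T)\sim2\sqrt{\frac{p-2}{p-1}\ln T}$ as $T\to\infty$.*

So cancellation is not needed at all, and averaging in any $\ell_p$ with $p<2$ is enough. For example, any $k$ disjoint intervals can be completed to a partition with at most $2k+1$ parts, so their total regret is $O(\sqrt{kT})$. Hence at most $O(T/r^2)$ disjoint intervals can each have regret $r$ or more. The second regime says that the minimax value of $\max_\pi\sum_{I\in\pi}R(I)^2$ is $(8+o(1))\,T\ln\ln T$.

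For fixed $p<2$ we determine $\alpha_p$ only up to an absolute factor. We make no attempt to match the numerical constant of Theorem 1.

**Algorithm and running time:** The algorithm is explicit and needs no pre-computation. It performs $O(1+\epsilon^{-1}\log T)$ operations per step, amortized over the steps (Theorem 13).

**Generalization to experts and convex losses:** The upper bound extends to online convex optimization. For $N$ experts with losses in $[0,1]$, the constant is at most $(1+\epsilon)\sqrt{2\ln L}+C_\epsilon\sqrt{\ln N}$, and the coefficient of $\sqrt{\ln L}$ is again optimal (Theorem 14).

### 1.1 Related work

Regret against a switching comparator was studied by Herbster and Warmuth [8], and [2] is a general reference. The closest works to ours are [13] and the RESET algorithm of Pasteris, Hicks, Mavroudis and Herbster [14], which efficiently obtains a bound of the form of Theorem 1 in online convex optimization. Both bound a signed sum of regrets. The authors of [14] point out that they do not bound the regret on any particular segment.

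A second line of work bounds the regret on every interval [4, 5, 7, 9, 10]. Its relation to dynamic regret was recently examined in [16]. The best of these bounds give $\alpha_p(T)=O(\sqrt{\log T})$ for all $p$, and Daniely and Mansour [5] showed that this order is tight at $p=\infty$. We know of no better earlier bound on $\alpha_p$ for any finite $p$. Our algorithm gives the guarantees of both lines of work, up to constant factors, in one run.

The case $p=2$ has a probabilistic counterpart. Following Taylor's work on Brownian motion [15], Lewko and Lewko [11] proved that fair random bits satisfy $\max_\pi\sum_{I\in\pi}h(I)^2\sim2T\ln\ln T$. Our lower bound borrows from this literature the idea of covering time by exceptional intervals drawn from many scales. We must in addition prevent the algorithm from reacting to those intervals.

Several parts of our algorithm have earlier sources. Stacking time scales with a combiner that loses almost nothing against its default input is due to Kapralov and Panigrahy [10]. Clipping the combiner's state to obtain interval guarantees appears in [5]. Our weight is a difference quotient of a potential, as in Cover's rule [3]. The floor that we place under the state is related to the decaying mixtures of past posteriors of Bousquet and Warmuth [1], and to the insurance of a running maximum by Dawid et al. [6]. The new point is that such a floor can be maintained while losing only a bounded amount on every interval, and that it then controls the whole distribution of interval regrets.

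### 1.2 Overview of the proof

The algorithm has one layer for each learning rate $\eta$ in a geometric grid. A layer keeps a score $g_t$, and the regret on $I$ is at most about
$$\frac{\text{rise of the score on }I}{\eta}+2\eta|I|.$$
A rise of $\Lambda$ therefore costs $\sqrt{8\Lambda|I|}$ at the best rate.

We limit the rises in two ways. A fixed floor under the score bounds every rise at scale $x$ by about $\ln\sqrt{T/x}$. A moving floor lets the score fall only logarithmically in the elapsed time. Since the score is bounded above, rises must be matched by falls, so only about an $e^{-z}$ fraction of the intervals at a given scale can have rise $z$.

This explains the value of $L$. For $p>2$, a fraction $x^{1-p/2}$ of the intervals of length $x$ can be ignored, since the right side of (1.1) is at least $\alpha T^{1/p}$. The relevant rise is therefore the smaller of $\ln\sqrt{T/x}$ and $\ln x^{p/2-1}$. This is largest at $x=T^{1/(p-1)}$, where it equals $\theta\ln T$. The factor $1+H$ counts the scales that contribute comparably.

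The lower bound uses independent bits with a slight negative bias. To keep its overall regret small, the algorithm must predict close to $-1$ almost all the time. An upward fluctuation of height $h$ then costs it about $2h$. This doubling turns the constant $2$ of the random walk into $8$.

## 2 Proof of Main theorem

### 2.1 Preliminaries

Fix $0<\epsilon\le1/20$. We prove the theorem with $O(\epsilon)$ in place of $\epsilon$, which suffices. The letters $c,C$ denote positive constants depending only on $\epsilon$. We write $\Pi_{[a,a']}$ for projection onto $[a,a']$.

We use Hoeffding's inequality: a sum of $n$ independent bits falls below its mean by $y\sqrt n$ with probability at most $e^{-y^2/2}$. We also use the following standard estimate, proved in Appendix A.

**Lemma 5.** *Let $h$ be a sum of $n$ independent bits of mean $-\mu$, where $0\le\mu\le n^{-1/2}$. If $z\to\infty$ and $z/\sqrt n\to0$, then $\Pr[h\ge z\sqrt n]\ge e^{-(1+o(1))z^2/2}$.*

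For $\nu>0$, gradient descent [17] predicts $a_1=0$ and $a_{t+1}=\Pi_{[-1,1]}(a_t+2\nu b_t)$. For $\sigma=\pm1$ it satisfies
$$(a_{t+1}-\sigma)^2\le(a_t-\sigma)^2-4\nu b_t(\sigma-a_t)+4\nu^2.$$
Summing over any interval $I$ gives
$$|h(I)|-\sum_{t\in I}b_ta_t\le\frac1\nu+\nu|I|.\tag{2.1}$$

For $g\in\mathbb R$ and $0<u\le1$, define
$$m(g,u)=\Pi_{[u,1+u]}(e^g),\qquad\Psi(g,u)=\int_{-\infty}^g\big(m(v,u)-u\big)\,dv.$$

**Lemma 6.** *The function $\Psi$ has the following properties.*

1. *$\Psi(\cdot,u)$ is convex with slope in $[0,1]$. It vanishes for $g\le\ln u$, has slope $1$ for $g\ge\ln2$, and is at most $e^g$.*
2. *$\partial_u\Psi(g,u)=-\ln\big(m(g,u)/u\big)$.*
3. *$\Psi(g+d,u)\le\Psi(g,u)+m(g,u)(e^d-1)-ud$ for all real $d$.*

**Proof.** The integrand is $\min\{1,(e^v-u)_+\}$, which gives part 1. Its derivative in $u$ is $-1$ when $u<e^v<1+u$ and $0$ otherwise, which gives part 2. The function $\lambda\mapsto\Psi(\ln\lambda,u)+u\ln\lambda$ has the nonincreasing derivative $\Pi_{[u,1+u]}(\lambda)/\lambda$, so it is concave. Part 3 is its tangent inequality at $\lambda=e^g$. ∎

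### 2.2 One layer

A layer chooses a weight $w_t\in[0,1]$ and then receives a number $r_t\in[-2,2]$. Later, $r_t$ will be the advantage of an alternative prediction over a default one, and $w_t$ will be the weight on the alternative.

**Definition 7 (Layer).** The parameters are $\eta,\rho\in(0,1]$. Put
$$\beta=2+4\epsilon,\qquad\kappa=\tfrac12e^{-3/\epsilon^2},\qquad\varphi(d)=(1+\epsilon\eta^2d)^{-1-\epsilon}.$$
The score starts at $g_1=\ln2$. The floor that has been promised by time $t$ for a time $t'\ge t$ is
$$U_t(t')=\max\Big\{\rho,\ \max_{s\le t}\kappa e^{g_s}\varphi(t'-s)\Big\}.$$
At time $t$ the layer sets $u_t=U_t(t+1)$ and chooses
$$w_t=\frac{\Psi(g_t+2\eta-\beta\eta^2,u_t)-\Psi(g_t-2\eta-\beta\eta^2,u_t)}{4\eta}.$$
After receiving $r_t$ it sets
$$g_{t+1}=\Pi_{[\ln u_t,\ \ln2]}\big(g_t+\eta r_t-\beta\eta^2\big).$$

All floors lie in $(0,1]$, and $w_t\in[0,1]$ by Lemma 6. The definition gives directly
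$$\ln\rho\le g_t\le g_1,\qquad g_s-g_t\le\ln\frac1\kappa+(1+\epsilon)\ln\big(1+\eta^2(t-s)\big)\quad(s\le t).\tag{2.2}$$
The next lemma shows that only the fixed floor $\rho$ causes a loss against the default that grows with time.

**Lemma 8.** *For every interval $I=[s,s')$,*
$$-\sum_{t\in I}w_tr_t\le\frac3\eta+3\eta\rho|I|,\tag{2.3}$$
$$\sum_{t\in I}(1-w_t)r_t\le\frac{g_{s'}-g_s}\eta+\beta\eta|I|+\frac3\eta+3\eta\rho|I|.\tag{2.4}$$

**Proof.** The kernel satisfies
$$\varphi(d+d')\ge\varphi(d)\varphi(d'),\qquad-\ln\varphi(1)\le2\epsilon\eta^2,\qquad\eta^2\sum_{d\ge1}\varphi(d)\le\epsilon^{-2},$$
the last by comparison with an integral. The first inequality implies $U_t(t'+d)\ge U_t(t')\varphi(d)$.

We use a potential that includes the cost of all outstanding promises:
$$\Phi_t=\Psi\big(g_t,U_t(t)\big)+Q_t,\qquad Q_t=3\eta^2\sum_{t'=t+1}^\infty\big(U_t(t')-\rho\big).$$
Since $0\le Q_t\le6\kappa/\epsilon^2\le1$, we have $0\le\Phi_t\le3$. Let $o_t=(g_t+\eta r_t-\beta\eta^2-\ln2)_+$ be the overshoot at the upper boundary. We claim that
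$$\Phi_{t+1}-\Phi_t\le\eta w_tr_t-o_t+3\eta^2\rho.\tag{2.5}$$
Write $m=m(g_t,u_t)$. We pass from $\Phi_t$ to $\Phi_{t+1}$ in three steps.

*The floor decays from $U_t(t)$ to $u_t$.* For $u\ge u_t$, Lemma 6(2) gives
$$-u\,\partial_u\Psi(g_t,u)\le m(g_t,u)-u\le m(g_t,u_t)-u_t\le m.$$
Since $\ln(U_t(t)/u_t)\le2\epsilon\eta^2$, the value of $\Psi$ rises by at most $2\epsilon\eta^2m$. At this step we also remove the term $t'=t+1$ from $Q_t$, which lowers it by $3\eta^2(u_t-\rho)$.

*The score moves.* By convexity and the choice of $w_t$,
$$\Psi(g_t+\eta r_t-\beta\eta^2,u_t)\le\eta w_tr_t+\tfrac12\sum_\pm\Psi(g_t\pm2\eta-\beta\eta^2,u_t).$$
We have $\cosh(2\eta)e^{-\beta\eta^2}\le e^{-4\epsilon\eta^2}\le1-2\epsilon\eta^2$ and $\beta\le3$. So by Lemma 6(3), the average on the right is at most
$$\Psi(g_t,u_t)-2\epsilon\eta^2m+3\eta^2u_t.$$
By Lemma 6(1), the projection then lowers $\Psi$ by exactly $o_t$. The first two steps together therefore change the potential by at most the right side of (2.5).

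*A new promise is made.* Let $\delta=(\kappa e^{g_{t+1}}-u_t)_+$, so that $U_{t+1}(t+1)=u_t+\delta$. Since $U_t(t+1+d)\ge u_t\varphi(d)$, the floor promised for time $t+1+d$ rises by at most $\delta\varphi(d)$. Hence $Q$ rises by at most $3\delta/\epsilon^2$.

On the other hand, for $u\le\kappa e^{g_{t+1}}$ we have $m(g_{t+1},u)\ge e^{g_{t+1}}/2$, and so
$$-\partial_u\Psi(g_{t+1},u)\ge\ln\frac1{2\kappa}=\frac3{\epsilon^2}.$$
Raising the floor by $\delta$ thus lowers $\Psi$ by at least $3\delta/\epsilon^2$. This step does not increase the potential, and (2.5) follows.

Summing (2.5) over $I$ gives
$$\eta\sum_{t\in I}w_tr_t\ge\sum_{t\in I}o_t-3-3\eta^2\rho|I|,$$
which implies (2.3). Summing $g_{t+1}\ge g_t+\eta r_t-\beta\eta^2-o_t$ gives
$$\eta\sum_{t\in I}r_t\le g_{s'}-g_s+\beta\eta^2|I|+\sum_{t\in I}o_t.$$
Subtracting the first display from the second gives (2.4). ∎

For $I=[s,s')$, call $\Delta(I)=(g_{s'}-g_s)_+$ the *rise* on $I$. Large rises are rare in every partition.

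**Lemma 9.** *For every partition $\pi$ and every $z\ge0$,*
$$\#\Big\{I\in\pi:\Delta(I)\ge(1+\epsilon)z+\ln\frac1\kappa+1\Big\}\le2\sum_{I\in\pi}\ln\big(1+e^{-z}\eta^2|I|\big).$$

**Proof.** List the counted intervals in order as $[s_1,s_1'),\dots,[s_k,s_k')$, and put $s_0'=1$. Since $g_{s_k'}\le g_1$,
$$\sum_{i=1}^k(g_{s_i'}-g_{s_i})\le\sum_{i=1}^k(g_{s_{i-1}'}-g_{s_i}).$$
Bound the left side below by $k$ times the threshold. Bound the right side above using (2.2) and $\ln(1+x)\le z+\ln(1+e^{-z}x)$. After cancelling,
$$k\le(1+\epsilon)\sum_{i=1}^k\ln\big(1+e^{-z}\eta^2(s_i-s_{i-1}')\big).$$
The gaps $[s_{i-1}',s_i)$ are disjoint, and each is a union of members of $\pi$. The lemma follows because $\ln(1+x)$ is subadditive. ∎

### 2.3 Proof of the upper bound

Let $J=\lceil\log_{1+\epsilon}\sqrt T\rceil$. For $j=0,\dots,J$, run a layer with parameters
$$\eta_j=(1+\epsilon)^{j-J},\qquad\rho_j=\frac{\epsilon\,\eta_0}{(j+1)^2\,\eta_j}.$$
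Also run a copy $a^j_t$ of gradient descent with $\nu=\epsilon\eta_j$. At time $t$, start from $y_t^{-1}=0$ and compute
$$y_t^j=(1-w_t^j)\,y_t^{j-1}+w_t^j\,a_t^j\qquad(j=0,\dots,J).$$
Predict $\tilde b_t=y_t^J$. Once $b_t$ is seen, give layer $j$ the number $r_t^j=b_t(a_t^j-y_t^{j-1})$.

Write $\Delta_j$ for the rise in layer $j$. By (2.2), $\Delta_j(I)\le\ln(2/\rho_j)$. We have $\frac1{2\sqrt T}\le\eta_0\le\frac1{\sqrt T}$ and $2\ln(j+1)\le\epsilon\ln(\eta_j/\eta_0)+C$. So we can fix $C_0\ge1+\ln(1/\kappa)$, depending only on $\epsilon$, such that
$$\Delta_j(I)\le(1+\epsilon)\ln(\eta_j\sqrt T)+C_0\qquad\text{for all }j\text{ and }I.\tag{2.6}$$

**Lemma 10.** *For every $\Lambda\ge2$ and every interval $I$,*
$$R(I)\le(1+4\epsilon)\sqrt{8\Lambda|I|}+\max_j\frac{\big(\Delta_j(I)+5/\epsilon-\Lambda\big)_+}{\eta_j}.$$

**Proof.** For each $j$,
$$b_t(a_t^j-\tilde b_t)=(1-w_t^j)r_t^j-\sum_{i>j}w_t^ir_t^i.\tag{2.7}$$
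Sum over $I$. Apply (2.1) to $a^j$, (2.4) to layer $j$, and (2.3) to the layers $i>j$. Since $\sum_{i\ge j}1/\eta_i\le(1+\epsilon)/(\epsilon\eta_j)$ and $\sum_i\eta_i\rho_i\le2\epsilon\eta_0$, we get
$$R(I)\le\frac{\Delta_j(I)+5/\epsilon}{\eta_j}+(2+11\epsilon)\eta_j|I|.$$
Let $\eta^*=\sqrt{\Lambda/(2|I|)}$, so that $\eta^*\ge\eta_0$. If $\eta^*>1$, then $R(I)\le2|I|\le\sqrt{2\Lambda|I|}$ and we are done. Otherwise choose $j$ with $\eta_j\le\eta^*\le(1+\epsilon)\eta_j$. For this $j$,
$$\Lambda/\eta_j+(2+11\epsilon)\eta_j|I|\le(1+4\epsilon)\sqrt{8\Lambda|I|},$$
which proves the lemma. ∎

**Theorem 11.** *The algorithm satisfies (1.1) for every $p$, with $\alpha=(1+O(\epsilon))\sqrt{8\ln L}+C$.*

**Proof.** First let $p>1/\epsilon$. Take $\Lambda=\frac{1+\epsilon}2\ln T+C_0+5/\epsilon$. By (2.6), the last term in Lemma 10 vanishes for every $I$. Since $2\theta\ge1-2\epsilon$, we have $\Lambda\le(1+O(\epsilon))\ln L+C$, as required.

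Now let $p\le1/\epsilon$. Fix $\pi$ and put
$$S=\sum_{I\in\pi}|I|^{p/2},\qquad E_j(I)=\big(\Delta_j(I)-(1+\epsilon)\ln L-C_0\big)_+.$$
Apply Lemma 10 with $\Lambda=(1+\epsilon)\ln L+C_0+5/\epsilon$. By Minkowski's inequality, it suffices to prove
$$\sum_j\sum_{I\in\pi}\big(E_j(I)/\eta_j\big)^p\le CS.$$
The left side equals $\int_0^\infty2^pp\,y^{p-1}W(y)\,dy$, where
$$W(y)=\sum_j\eta_j^{-p}\,\#\{I\in\pi:E_j(I)>2y\}.$$
Since $p\le1/\epsilon$, it is enough to show that $W(y)\le Ce^{-y/2}S$.

Lemma 9 with $z=\ln L+y$ gives
$$\#\{I\in\pi:E_j(I)>2y\}\le2\sum_{I\in\pi}\ln\Big(1+\frac{e^{-y}\eta_j^2|I|}L\Big).\tag{2.8}$$
We will also use
$$\sum_{i=0}^J(1+\epsilon)^{-i|p-2|}\le\min\Big\{J+1,\ 1+\frac1{|p-2|\ln(1+\epsilon)}\Big\}\le C(1+H).\tag{2.9}$$

*Case $p\le2$.* Fix $I$, and put $A=e^{-y}|I|/L$ and $x_j=\eta_j\sqrt A$. Then
$$\sum_j\eta_j^{-p}\ln(1+A\eta_j^2)=A^{p/2}\sum_jx_j^{-p}\ln(1+x_j^2).$$
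In the last sum, a term with $x_j\ge1$ is at most $4x_j^{-1/2}$, so these terms add up to at most $C$. A term with $x_j<1$ is at most $x_j^{2-p}$, so by (2.9) these add up to at most $C(1+H)$. Since $L=1+H$, summing over $I$ gives
$$W(y)\le C(1+H)^{1-p/2}e^{-py/2}S.$$
Finally, $(1+H)^{1-p/2}\le e^{H(2-p)/2}\le e^{1/2}$.

*Case $p>2$.* If $\eta_j\le T^{\theta-1/2}$, then $E_j(I)=0$ for all $I$, by (2.6). For every other $j$,
$$\eta_j^{2-p}\le T^{(1/2-\theta)(p-2)}=T^\theta.$$
By (2.9), the sum of $\eta_j^{2-p}$ over these $j$ is at most $C(1+H)T^\theta=CL$. Using $\ln(1+x)\le x$ in (2.8) now gives $W(y)\le Ce^{-y}T\le Ce^{-y}S$. ∎

### 2.4 Proof of the lower bound

Here $o(1)$ refers to $L\to\infty$ with $\epsilon$ fixed, uniformly in $p$ and $T$. Bounded values of $L$ are covered by the constant $C_\epsilon$ in Theorem 3.

**Theorem 12.** *Let $z=\sqrt{2(1-3\epsilon)\ln L}$. Then $\alpha_p(T)\ge(2-5\epsilon-o(1))\,z$.*

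**Proof.** Consider an algorithm satisfying (1.1). We may assume that $\alpha\le\sqrt{8\ln L}$.

*The scales.* Put
$$n=TL^{2\epsilon-2},\qquad B=\lceil9/\epsilon^2\rceil,\qquad K=\min\Big\{1+\Big\lfloor\frac H{4\ln B}\Big\rfloor,\ \big\lceil L^{1-3\epsilon/2}\big\rceil\Big\}.$$
Let $n_1=\lfloor n/B^{K-1}\rfloor$ and $n_k=B^{k-1}n_1\le n$ for $k\le K$. Since $B^{K-1}\le e^{H/4}$,
$$\frac n{B^{K-1}}\ge L^{2\epsilon}\cdot\frac{T^{1-2\theta}}{(1+H)^2e^{H/4}}.\tag{2.10}$$
The last fraction is bounded below by an absolute constant. Indeed, $H\le1$ when $p\ge3$, and $T^{1-2\theta}\ge\sqrt T\ge e^{H/2}$ when $p\le3$. So $n_1\ge cL^{2\epsilon}$ for large $L$.

Let $T'=(1-o(1))T$ be the largest multiple of $n_K$ not exceeding $T$. For each $k$, divide $[1,T']$ into consecutive *blocks* of length $n_k$. Any two blocks are nested or disjoint. Call a block $I$ *costly* if $R(I)\ge(2-5\epsilon)z\sqrt{|I|}$.

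*The sequence.* Draw independent bits of mean $-\mu$, where $\mu=n^{-1/2}$. Let $x_t=1+\tilde b_t\in[0,2]$. The partition with one part gives $-\sum_tb_tx_t\le\alpha\sqrt T$. Since $x_t$ is independent of $b_t$, taking expectations yields
$$\frac1T\,\mathbb E\sum_tx_t\le\frac\alpha{\mu\sqrt T}=\alpha L^{-1+\epsilon}.\tag{2.11}$$
Comparison with the constant prediction $+1$ gives, for every $I$,
$$R(I)\ge2h(I)-\sum_{t\in I}b_tx_t.\tag{2.12}$$

*Few blocks are spoiled.* Call a block $I$ *spoiled* if
$$\sum_{t\in I}b_tx_t>\epsilon z\sqrt{|I|}\qquad\text{or}\qquad h(I)<-3z\sqrt{|I|}.$$
Choose a uniform point of $[1,T']$, independently of the bits, and let $I_1\subset\dots\subset I_K$ be the blocks containing it. We claim that each $I_k$ is spoiled with probability at most $\tau=L^{-1+\epsilon+o(1)}$.

For $\xi\ge0$ we have $\mathbb Ee^{\xi b_t}\le\cosh\xi\le e^{\xi^2/2}$. So for a fixed block $I$,
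$$\mathbb E\exp\Big(\xi\sum_{t\in I}b_tx_t-\frac{\xi^2}2\sum_{t\in I}x_t^2\Big)\le1.$$
Taking $\xi=2z/(\epsilon\sqrt{|I|})$ shows that
$$\Pr\Big[\sum_{t\in I}b_tx_t>\epsilon z\sqrt{|I|}\ \text{ and }\ \sum_{t\in I}x_t^2\le\frac{\epsilon^2|I|}2\Big]\le e^{-z^2}\le\frac1L.$$
By (2.11), $x_t^2\le2x_t$ and Markov's inequality, the random block $I_k$ has $\sum_{t\in I_k}x_t^2>\epsilon^2n_k/2$ with probability at most $C\alpha L^{-1+\epsilon}$. Finally, every block has $\mathbb Eh(I)\ge-\sqrt{|I|}$. By Hoeffding's inequality, the second way of being spoiled has probability at most $e^{-(3z-1)^2/2}\le1/L$. This proves the claim.

*Costly blocks cover enough time.* Put $I_0=\emptyset$ and consider the events
$$h(I_k\setminus I_{k-1})\ge z\sqrt{|I_k\setminus I_{k-1}|}\qquad(k=1,\dots,K).$$
Given the chosen point, they are independent. Each involves between $n_1$ and $n$ bits. By Lemma 5, each has probability at least $q=L^{-1+2\epsilon}$ when $L$ is large.

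Suppose that the $k$th event occurs and none of $I_1,\dots,I_K$ is spoiled. Then
$$h(I_k)\ge\big(\sqrt{1-1/B}-3/\sqrt B\big)z\sqrt{n_k}\ge(1-2\epsilon)z\sqrt{n_k},$$
and $I_k$ is costly by (2.12). So the chosen point lies in a costly block with probability at least $1-e^{-Kq}-K\tau$.

By the choice of $K$ and $q$, we have $K\tau=o(\min\{1,Kq\})$. Hence there is a sequence on which the costly blocks cover a fraction $f\ge(1-o(1))\frac{Kq}{1+Kq}$ of $[1,T]$. Fix this sequence. Then $f>0$ and
$$\frac{1-f}f\le o(1)+\frac2{Kq}.\tag{2.13}$$

*The partition.* The maximal costly blocks are disjoint, and we complete them to a partition. If $p=\infty$, completing by singletons already proves the theorem. For finite $p$, let $S$ be the sum of $|I|^{p/2}$ over the maximal costly blocks, and let $S'$ be the same sum over the added intervals. By (1.1),
$$\alpha\ge(2-5\epsilon)z\,(1+S'/S)^{-1/p}.$$
It remains to arrange that $S'/S=o(1)$.

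If $2\le p<\infty$, complete by singletons. Then $S'=(1-f)T$ and $S\ge fTn_1^{p/2-1}$, so by (2.13),
$$\frac{S'}S\le o(1)+\frac2{Kq\,n_1^{p/2-1}}.$$
If $K=\lceil L^{1-3\epsilon/2}\rceil$, then $Kq\ge L^{\epsilon/2}$ and we are done. Otherwise $K\ge c(1+H)$. For large $L$, (2.10) gives $n_1\ge T^{1/(p-1)}e^{-3H}$. Since $H(p-2)\le1$, it follows that $n_1^{p/2-1}\ge e^{-3/2}T^\theta$. The denominator is therefore at least $cLq=cL^{2\epsilon}$, which tends to infinity.

If $p<2$, then $L=1+H$, so $Kq\to\infty$ and $f=1-o(1)$. Complete the partition by intervals of length $n_1$, with at most one shorter interval at the end. Then
$$S'\le\big((1-f)T+n_1\big)n_1^{p/2-1},\qquad S\ge fTn_K^{p/2-1}.$$
Since $n_1=o(T)$ and $(n_K/n_1)^{1-p/2}\le e^{H(2-p)/8}\le e^{1/8}$, again $S'/S=o(1)$. ∎

Theorems 11 and 12 prove Theorem 3. Corollary 4 follows by evaluating $\ln L$ in each regime.

## 3 Algorithm and running time

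We count arithmetic operations, comparisons, exponentials and logarithms at unit cost.

**Theorem 13.** *The algorithm of Section 2.3 can be implemented in $O(1+\epsilon^{-1}\log T)$ amortized time per step.*

**Proof.** There are $J+1$ layers, so it suffices to run each in constant amortized time. The weight is computed from the closed form
$$\Psi(g,u)=m-u-u\ln(m/u)+\big(g-\ln(1+u)\big)_+,\qquad m=m(g,u).$$

The only remaining task is to find the maximum that defines $u_t$. Put $c_s=e^{-g_s/(1+\epsilon)}$. Then
$$\max_{s\le t}e^{g_s}\varphi(x-s)=\Big(\min_{s\le t}c_s\big(1+\epsilon\eta^2(x-s)\big)\Big)^{-1-\epsilon},$$
so we need the lower envelope of a family of lines on $x\ge t$.

When line $t$ arrives, every older line with $c_s\ge c_t$ lies above it on $[t,\infty)$, and every other older line has smaller slope. So if the new line appears on the envelope, it forms the leftmost piece. Keep the pieces in a stack with the leftmost on top. At each step, pop the pieces that have expired or are dominated, trim the next piece, and push at most one new piece. Each line is pushed and popped at most once. ∎

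## A Omitted Proofs

**Proof of Lemma 5.** Let $P$ be the law of the bits. Let $P'$ be the law of $n$ independent bits of mean $\nu=(z+2)/\sqrt n$. By Chebyshev's inequality, the event $z\sqrt n\le h\le(z+4)\sqrt n$ has probability at least $3/4$ under $P'$. On this event, since $\mu,\nu\to0$ and $\mu\sqrt n\le1$,
$$\ln\frac{dP}{dP'}=\frac n2\ln\frac{1-\mu^2}{1-\nu^2}-h\,(\operatorname{artanh}\mu+\operatorname{artanh}\nu)\ge-1+\frac{z^2}2-(1+o(1))(z+4)(z+3).$$
The right side is $-(1+o(1))z^2/2$. ∎

## B Generalization to experts and convex losses

Suppose now that the algorithm chooses $y_t$ in a convex set and then sees a convex loss $\ell_t$ with values in $[0,1]$. Define
$$R(I)=\Big(\sum_{t\in I}\ell_t(y_t)-\inf_y\sum_{t\in I}\ell_t(y)\Big)_+.$$

**Theorem 14.** *Suppose that for every $\nu>0$ there is a base algorithm with $R(I)\le\gamma^2/\nu+\nu|I|$ on every interval. Then for every $\epsilon>0$, one algorithm satisfies (1.1) for all $p$ with*
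$$\alpha=(1+\epsilon)\sqrt{2\ln L}+C_\epsilon(1+\gamma).$$
*One may take $\gamma=GD/2$ for $G$-Lipschitz losses on a closed convex set of Euclidean diameter $D$, and $\gamma=O(\sqrt{\ln N})$ for $N\ge2$ experts. In the experts problem, every algorithm needs $\alpha\ge(1-\epsilon)\sqrt{2\ln L}-C_\epsilon$.*

**Proof.** Double the losses. In the algorithm of Section 2.3, let $a^j$ be the base algorithm with $\nu=\epsilon\eta_j/2$, and give layer $j$ the number
$$r_t^j=\ell_t(y_t^{j-1})-\ell_t(a_t^j)\in[-2,2].$$
By convexity, $\ell_t(y_t^j)\le\ell_t(y_t^{j-1})-w_t^jr_t^j$. So the right side of (2.7) is an upper bound on $\ell_t(y_t^J)-\ell_t(a_t^j)$. Lemma 10 therefore holds with $(4+4\gamma^2)/\epsilon$ in place of $5/\epsilon$. In the proof of Theorem 11 this quantity enters only as an additive term of $\Lambda$. Halving the result gives the upper bound.

For the values of $\gamma$ we use the standard bound for mirror descent [12]. Let the step size be $s$. Let the regularizer be $\sigma$-strongly convex, with Bregman divergence at most $M$ on the domain, and let the gradients have dual norm at most $G$. Then the regret on every interval $I$ is at most $M/s+sG^2|I|/(2\sigma)$.

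The Euclidean regularizer gives $\gamma=GD/2$, which also covers two experts. For $N\ge3$ experts, use $\frac12\|y\|_q^2$ on the simplex, with $q=1+1/\ln N$. Then $\sigma=1/\ln N$, $M\le1$ and $G\le e$, so $\gamma=O(\sqrt{\ln N})$.

For the lower bound, give one expert the loss $(1-b_t)/2$ and all the others the loss $(1+b_t)/2$. Every interval regret is then half of the corresponding regret in the bit prediction game, and Theorem 3 applies. ∎
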